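\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\word}[1]{\langle #1\rangle}
\begin{document}

\title{A Tight Conditional Lower Bound for the Graph Spectral Approach to Approximate Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tsaknakis and Spirakis proposed computing an $\eps$-approximate Nash equilibrium of a win-lose game with $n$ strategies in time $n^{\xi/\eps}$, where $n\xi$ is the sum of the positive eigenvalues of the graph induced by the game. We show that no algorithm improves this exponent by more than a constant factor, provided that End-of-Line instances with $N$ gates need time $2^{\Omega(N)}$. Under this hypothesis, for every fixed $\gamma\ge3$ and every fixed, sufficiently small $\eps$, win-lose games whose payoff sum has factorization norm at most $\gamma$ (so that $\xi\le\gamma/2$) need time $n^{\Omega(\gamma/\eps)}$, while time $n^{O(\gamma/\eps)}$ suffices. The usual, weaker Exponential Time Hypothesis for PPAD already excludes time $2^{\mathrm{poly}(\gamma/\eps)}n^{O((\gamma/\eps)^{1-\delta})}$ for every $\delta>0$. As an application, under the first hypothesis, we determine for which hereditary classes of $\{0,1\}$ payoff sums the games with payoffs in $[-1,1]$ have an FPTAS, an efficient PTAS, or a PTAS.
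\end{abstract}

\section{Introduction and notation}

Approximating a Nash equilibrium of a bimatrix game within an inverse polynomial is PPAD-complete \cite{CDT}, and even a polynomial time approximation scheme (PTAS) is unlikely to exist \cite{Rub}. Schemes are known for special classes of games. Tsaknakis and Spirakis \cite{TS} attach a graph to a win-lose game and state a running time of $n^{\xi/\eps}$, where $\xi$ is the sum of the positive eigenvalues of the graph divided by $n$. They ask whether a smaller grid of starting points would give a better bound.

We show that, if End-of-Line is exponentially hard, neither a better grid nor a different algorithm gains more than a constant factor in the exponent. This holds when the spectral bound and $\eps$ are both fixed constants, and the dependence on each is optimal. In particular, graphs with bounded $\xi$ have no \emph{efficient} PTAS (EPTAS), that is, no scheme whose running time is a function of $\eps$ times a fixed polynomial in $n$.

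The proof exploits the fact that the spectrum depends only on the sum of the two payoff matrices. A zero-sum referee can therefore make a very large number of linear tests at no spectral cost. We spread a path over a bounded number of blocks with an error-correcting code, let the referee check the encoding, and use only equality comparisons in the rest of the game. No PCP theorem is needed. The lower bound is Theorem~\ref{main}. In Theorem~\ref{class} we use the same construction to find how far approximation schemes based on the induced graph can be extended.

The following notation and hypotheses are used throughout.
\begin{itemize}
\item $[k]=\{1,\dots,k\}$, $J$ is an all-ones matrix, and $\one(\cdot)$ is an indicator. A matrix is \emph{stochastic} if its columns are probability vectors.
\item A game $(R,C)$ has $n$ pure strategies in total, and its \emph{payoff sum} is $M=R+C$. A profile is an \emph{$\eps$-equilibrium} if each player's regret is at most $\eps$. Its \emph{total regret} is
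\[ f(x,y)=\max(Ry)+\max(C^\top x)-x^\top My. \]
Factors polynomial in the bit length of the payoffs are suppressed.
\item A game is \emph{win-lose} if $R$, $C$ and $M$ are all $\{0,1\}$ matrices. Its \emph{induced graph} is the bipartite graph with biadjacency matrix $M$. The positive eigenvalues of this graph are the nonzero singular values of $M$, and $\xi$ is their sum divided by $n$.
\item The \emph{factorization norm} $\gamma_2(M)$ is the least $\gamma$ such that $M=F^\top F'$, with all columns of $F$ and $F'$ of squared length at most $\gamma$. Deleting or duplicating strategies does not increase it. The singular values of $M$ sum to at most $\|F\|_{\rm Fr}\|F'\|_{\rm Fr}$, so $\xi\le\gamma_2(M)/2$.
\item An \emph{End-of-Line} instance of size $N$ consists of circuits $S,P$ of fan-in two, with $N$ inputs and gates in total, such that $P(0)=0\ne S(0)$. A solution is a string $z$ with $P(S(z))\neq z$ or $S(P(z))\ne z\ne0$.
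\item \textbf{Hypothesis A.} For no $\delta>0$ is End-of-Line solvable in time $2^{O(N^{1-\delta})}$. This follows from the Exponential Time Hypothesis for PPAD \cite{BPR,Rub}, which asserts a $2^{\tilde\Omega(N)}$ bound.
\item \textbf{Hypothesis B.} For some $c_*>0$, End-of-Line is not solvable in time $O(2^{c_*N})$. This is stronger than the usual hypothesis, since it allows no logarithmic loss. We use it when both parameters are constants.
\end{itemize}

\section{Related results}

General games can be solved in time $n^{O(\log n/\eps^2)}$ \cite{LMM}. Rubinstein \cite{Rub} showed that this is nearly optimal for constant $\eps$, under the Exponential Time Hypothesis for PPAD. Golowich \cite{Gol} did so for vanishing $\eps$, assuming also the PCP conjecture for PPAD, a proof of which is announced in \cite{OAI}. These bounds concern unrestricted games and exponents that grow with $n$.

Among restricted classes, there is an FPTAS when $M$ has bounded rank \cite{KT}, and a PTAS when $M$ is sparse \cite{Bar} or has bounded VC dimension or factorization norm \cite{ALS}. Sparse win-lose games are PPAD-hard at inverse polynomial accuracy \cite{BFGS}. This excludes an FPTAS for bounded $\gamma_2(M)$, but not an EPTAS, since uniform play nearly solves sparse games \cite{DP}. For win-lose games with $\gamma_2(M)\le\gamma$, the comparison is as follows.

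\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Time & Assumption\\ \hline
Upper bound (after \cite{TS}; Theorem~\ref{upper}) & $n^{O(\gamma/\eps)}$ & none\\ \hline
Existing lower bound \cite{BFGS} & no FPTAS & PPAD $\not\subseteq$ FP\\ \hline
New lower bound (Theorem~\ref{main}) & $n^{\Omega(\gamma/\eps)}$ & Hypothesis B\\ \hline
\end{tabular}
\end{center}

We use $\gamma_2(M)$ because $\xi$ can be made arbitrarily small by duplicating a row, so a lower bound in terms of $\xi$ alone could be an effect of padding. We also prove the upper bound in the form that we need. The covering argument of \cite{TS} uses that centring the positive part of the adjacency matrix at a probability vector does not increase its trace, and this is not true of all graphs (take a large star and its hub).

Several ideas come from earlier work. Local paths encoded by an error-correcting code are due to Rubinstein \cite{Rub}, and our version uses reversible computation \cite{Ben}. The three modes of Section~6 follow the displacement field of Hirsch, Papadimitriou and Vavasis \cite{HPV}. Grouping variables and forcing a uniform choice of group comes from \cite{Alt,BPR}. Applying one short code to many layers in parallel, and enumerating all the checks of a referee, are techniques of parameterized inapproximability \cite{GLRSW,KLM}. The algorithm of Section~8 is modelled on the semi-ladder algorithm for dominating sets \cite{FPST}.

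\section{Reduction to win-lose games}

We first show that linear constraints and bounded zero-sum payoffs can be imposed on top of a given $\{0,1\}$ matrix, losing only a constant factor in accuracy.

\begin{definition}
A \textbf{constrained game} with bound $B\ge1$ is a game $(R,C)$ with entries in $[-B,B]$, whose players are confined to sets of probability vectors $X=\{x:Gx=0\}$ and $Y=\{y:G'y=0\}$. The entries of $G,G'$ lie in $[-1,1]$. We require that from any probability vector $x$ one can compute in polynomial time an $\tilde x\in X$ with $\|x-\tilde x\|_1\le B\|Gx\|_\infty$, and likewise for $y$. Regrets refer to deviations within $X$ and $Y$.

A $\{0,1\}$ matrix $M$ \textbf{carries} the game if $R+C=U^\top MV$ for given stochastic matrices $U,V$. An \textbf{$e$-bordering} of $M$ is obtained by adding rows and columns whose entries all equal $e$.
\end{definition}

\begin{theorem}\label{realize}
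Fix $B$. Given $e\in\{0,1\}$ and a constrained game carried by $M$, one can construct in polynomial time an unconstrained game whose payoff sum is an $e$-bordering of $M$. Its payoffs lie in $[-1,1]$ if $e=0$ and in $[0,1]$ if $e=1$. Any profile of total regret $\eps$ in it yields a profile of total regret $O(\eps)$ in the constrained game.
\end{theorem}

\begin{proof}
Put $D=M-eJ$, $Z=(R-C)/2$ and $w=1-e/2$. Let $\beta>0$ be a small constant depending on $B$. We describe both games with $e/2$ subtracted from all payoffs, so that $R=Z+\frac12U^\top DV$ and $C=-Z+\frac12U^\top DV$.

The new row player has a \emph{special} strategy for each row of $M$. She has an \emph{ordinary} strategy for each pair of a row of $R$ and a \emph{check}, defined below. A mixed strategy gives a vector $x'$ of mass $|x'|$ on the special strategies and a vector $(1-|x'|)x$ on the rows of $R$, where $x$ is a probability vector. Put
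\[ \bar x=\beta(1-|x'|)x,\qquad d_x=x'-U\bar x, \]
and let $\phi_x$ be the largest absolute value of an entry of
\[ \big(\,|x'|-\beta(1-|x'|),\ \ D^\top d_x,\ \ G\bar x\,\big). \]
Each entry is a linear form in the mixed strategy. Its coefficients have absolute value at most $1$ on special strategies and at most $\beta$ on ordinary ones, so $\phi_x\le1$. The column player's checks are these forms and their negatives. The definitions with the players exchanged are symmetric.

If both strategies are special, each player receives the entry of $D/2$. All other cells are zero-sum. A player using an ordinary strategy is paid $w$ times the coefficient of the opponent's strategy in her check. If both strategies are ordinary, the row player is also paid the entry of $\beta^2Z$. For small $\beta$ all payoffs lie in $[-w,w]$, which gives the stated range and sum after $e/2$ is added back.

Fix a profile and let $\alpha=\beta/(1+\beta)$. The first form equals $(1+\beta)(|x'|-\alpha)$. Together with the forms $G\bar x$, this gives $\|\bar x-\alpha\tilde x\|_1\le(B+1)\phi_x$, and similarly for $y$.

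For $\hat x\in X$, let the row player deviate to special part $\alpha U\hat x$ and ordinary part $(1-\alpha)\hat x$, with her best check. All checks of the opponent vanish on this strategy. She therefore receives
\[
\alpha\hat x^\top R\bar y+\tfrac\alpha2\hat x^\top U^\top Dd_y+(1-\alpha)w\phi_y
\ \ge\ \alpha^2\hat x^\top R\tilde y+(w-O(\beta))\phi_y .
\]
The column player has the symmetric deviation. The current payoffs sum to
\[
x'^\top Dy'\le\alpha^2\tilde x^\top(R+C)\tilde y+O(\beta)(\phi_x+\phi_y)+d_x^\top Dd_y ,
\]
and $d_x^\top Dd_y\le\phi_x\|d_y\|_1\le\phi_x\phi_y+2\beta\phi_x$.

If $e=0$, then $w=1$ and $\phi_x\phi_y\le\frac12(\phi_x+\phi_y)$. If $e=1$, then $w=\frac12$ and $D\le0$, so expanding $d_x,d_y$ also gives $d_x^\top Dd_y\le2\beta$. In this case we use $\min(2\beta,\phi_x\phi_y)\le\sqrt\beta(\phi_x+\phi_y)$. In both cases the total regret is at least $\alpha^2$ times the constrained total regret of $(\tilde x,\tilde y)$, plus $(\frac12-O(\sqrt\beta))(\phi_x+\phi_y)$. The last term is nonnegative for small $\beta$. \qed
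\end{proof}

\begin{theorem}\label{lottery}
Let $R,C\ge0$ have a $\{0,1\}$ sum $M$, and let $r\ge1$ be an integer. One can construct a win-lose game whose payoff sum is $M$ with every row and column repeated $r$ times, such that a profile of total regret $\eps$ in it yields one of total regret at most $\eps+2/r$ in $(R,C)$.
\end{theorem}

\begin{proof}
Round $R$ down to multiples of $1/r$ and reset $C=M-R$. This changes total regrets by at most $2/r$. For $s,t\in\{0,\dots,r-1\}$, give the row player $\one\big((s+t)\bmod r<rR_{ij}\big)$ in cell $((i,s),(j,t))$, and give the column player the rest of $M_{ij}$. A player who picks her second coordinate uniformly receives her payoff in the rounded game, and the payoff sum ignores second coordinates. Hence forgetting these coordinates does not increase the total regret. \qed
\end{proof}

\section{Local paths and their encoding}

A \emph{configuration} is a pair $v=(t,w)$ of a time $t\in\mathbb Z_T$ and a memory $w\in\{0,1\}^\ell$. One memory bit is the \emph{flag}. A configuration is \emph{marked} if its time is $0$ and its flag is $1$.

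\begin{theorem}\label{local}
From an End-of-Line instance of size $N$ one can obtain in polynomial time $T,\ell=O(N)$, with $T\ge64$ a power of two, a permutation $\Phi$ of the configurations, and a notion of \emph{valid} configuration, with these properties.
\begin{enumerate}
\item $\Phi$ increases the time by one and adds to one memory bit, modulo $2$, a function of at most two other bits. The positions and the function depend only on the time.
\item For each time, validity is a conjunction of $O(N)$ constraints, each on at most three bits.
\item Exactly one valid configuration $o$ is marked. Moreover $\Phi o$ is valid and $\Phi^{-1}o$ is not.
\item Call a valid $v$ an \emph{end} if $\Phi v$ is invalid, or if $v\ne o$ and $\Phi^{-1}v$ is invalid. Every end yields a solution of the instance.
\end{enumerate}
\end{theorem}

\begin{proof}
The memory has two registers $u,u'$ and one bit for each gate of $S$ and $P$. We add gates to $P$ that test whether its input is $0$, and the result is the flag. Let $\mathrm{mem}(u,u')$ be the memory in which the gates of $S$ are evaluated on $u$ and those of $P$ on $u'$. Starting from $\mathrm{mem}(P(z),z)$, run the following program one bit at a time.
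\begin{enumerate}
\item[(a)] Erase the gates of $S$ in reverse order, by adding their values again.
\item[(b)] Erase $u$ by adding the outputs of $P$, and then erase the gates of $P$.
\item[(c)] Add $u'$ to $u$, and then $u$ to $u'$.
\item[(d)] Evaluate $S$ on $u$, add its outputs to $u'$, and evaluate $P$ on $u'$.
\end{enumerate}
Append at least one idle step to reach length $T$. The steps of this program define $\Phi$. The valid configurations are those met at times $0,\dots,T-1$ in the run of some $z$.

At any given time, one register holds $z$, and every other bit is a prescribed function of at most two bits, with acyclic dependencies. This gives property 2. The run of $z$ finishes at $\mathrm{mem}(z,S(z))$. Hence it has a valid successor exactly when $P(S(z))=z$, and a valid predecessor exactly when $S(P(z))=z$. Properties 3 and 4 follow, with $o$ the start of the run of $0$. \qed
\end{proof}

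Fix a number $K\ge1$ of \emph{blocks}, and put $K'=\lceil K/10\rceil$. The greedy Gilbert--Varshamov construction gives, in time $2^{O(K)}$, a linear code $\F^{K'}\to\F^K$ of distance at least $1/4$. All distances between words are fractions of blocks. Write a configuration, including its time in binary, as an array of $b=O(N/K+1)$ \emph{layers} of $K'$ bits each. If necessary, add memory bits constrained to be $0$. Encode each layer, and let $E(v)_j\in\F^b$ collect the $j$th bits of the $b$ codewords. The map $E$ is linear.

The \emph{label} of $v$ in block $j$ consists of its time, its flag and its \emph{data} $E(v)_j$. The \emph{header} of $v$ consists of its time, its flag, and the current values of the bits used in the $14$ preceding and the $14$ following steps. For $|d|\le14$, the header determines the time and flag of $\Phi^dv$ and the difference $\Phi^dv+v$.

Let $\mathcal H$ be the set of headers of configurations $v$ with $\Phi v$ unmarked. Then $|\mathcal H|=O(N)$. A \emph{symbol} is an element of $\Sigma=\mathcal H\times\F^b$. Consider a symbol $\sigma$ in block $j$, with second component $a$, and take any $v$ that has its header. We use the following notation.
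\begin{itemize}
\item For $|d|\le14$, $\sigma^d$ is the label with the time and flag of $\Phi^dv$ and with data $a+E(\Phi^dv+v)_j$.
\item The \emph{colour} of a label or configuration is its time modulo $64$. For a colour $g$, $\sigma\{g\}$ is the data of whichever of $\sigma^0,\sigma^1$ has colour $g$. It is $\bot$ if neither has.
\end{itemize}
When $\Phi v$ is unmarked, let $\word v_j$ be the symbol formed by the header of $v$ and $E(v)_j$. Then $\word v_j^d$ is the label of $\Phi^dv$. The word $\word v=(\word v_j)_{j\in[K]}$ is \emph{genuine} if $v$ and $\Phi v$ are both valid.

\section{Tests and their properties}

Let $x=(x_1,\dots,x_K)$ be a family of distributions on $\Sigma$. Probabilities refer to a uniform block $j$ and a symbol $\sigma\sim x_j$. We measure the spread of $x$ by
\[ \rho_g=\E_j\min_{a\in\F^b}\Pr_{\sigma\sim x_j}(\sigma\{g\}\ne a),\qquad \rho=\min_g\rho_g . \]
The tests will ensure that a family of small spread encodes a valid configuration.

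A \emph{sketch} is a linear map $h$ on $\F^b$ that outputs the coordinates of certain \emph{selected} layers, together with one arbitrary linear form. The selected layers are those holding the time and at most $100$ others. Put $h(\bot)=\bot$, and apply $h$ to words block by block. Two words $h(E(v))$ and $h(E(v'))$ are either at distance at least $1/4$ or equal. If they are equal, $v$ and $v'$ agree on the selected layers.

Let $\mathcal W_{g,h}$ be the set of words $h(E(v))$, where $v$ has colour $g$ and satisfies those of its validity constraints that read only selected layers.

\begin{definition}
A \textbf{test} is a function $\psi(j,\sigma)$ of one of two types.

Type I is given by a colour $g$, a sketch $h$ and any word $u$ of $K$ values of $h$:
\[ \psi(j,\sigma)=\mathrm{dist}(u,\mathcal W_{g,h})-\one(h(\sigma\{g\})\ne u_j). \]

Type II is given by a set $\mathcal J\subseteq[K]$, a configuration $v$ of colour $g$, and a sketch $h$ that selects the layers of all bits in the headers of $v$ and $\Phi^{-1}v$. Let $\chi=\one(h(\sigma\{g\})\ne h(E(v)_j))$. Let $\chi'=\chi$ if $\sigma$ has one of these two headers, and $\chi'=1$ otherwise. Then
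\[ \psi(j,\sigma)=\one(j\in\mathcal J)\,\chi'-\frac{4|\mathcal J|}{K}\,\chi. \]

We write $\psi(x)$ for the expectation of $\psi$, and $\Psi(x)=\max_\psi\psi(x)$.
\end{definition}

Taking $\mathcal J=\emptyset$ shows that $\Psi\ge0$. A sketch has $O(\log N)$ output bits, and a test of type II depends on $v$ only through $h(E(v))$. So all tests can be tabulated in time $2^{O(b+K\log N)}$.

\begin{theorem}\label{complete}
Every genuine word has $\Psi=0$.
\end{theorem}

\begin{proof}
On a genuine word, $\sigma\{g\}$ is either $\bot$ in all blocks, or $E(v')_j$ in all blocks for one valid $v'$ of colour $g$. This settles type I.

For type II, suppose first that such a $v'$ exists and $h(E(v'))=h(E(v))$. Then $v'$ and $\Phi^{-1}v'$ have the same headers as $v$ and $\Phi^{-1}v$, so $\chi=\chi'=0$ everywhere. Otherwise $\chi$ has mean at least $1/4$, and $\psi$ has mean at most $0$. \qed
\end{proof}

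From now on, $\theta=1/1000$.

\begin{theorem}\label{decode}
Suppose $\rho_g\le3\theta$ and $\Psi(x)\le\theta$. Then one can compute a valid $v$ of colour $g$ such that, for all but a fraction $200\Psi(x)$ of the blocks,
\[ x_j\big(\{\word{\Phi^{-1}v}_j,\word v_j\}\big)\ge0.9 . \]
Here $\word{\Phi^{-1}v}_j$ is omitted if $v$ is marked, and $\word v_j$ if $\Phi v$ is marked.
\end{theorem}

\begin{proof}
Let $a=(a_j)$ attain the minima in $\rho_g$. The type I test with $u=h(a)$ gives
\begin{equation}\label{near}
\mathrm{dist}(h(a),\mathcal W_{g,h})\le4\theta\quad\text{for every sketch }h.
\end{equation}
So for every linear form $\lambda$, the binary word $\lambda(a)$ is within $4\theta$ of a unique codeword $c_\lambda$. The codeword $c_\lambda+c_{\lambda'}+c_{\lambda+\lambda'}$ has weight at most $12\theta<1/4$, so it is zero. Thus $c_\lambda=\lambda(E(v))$, where $v$ is obtained by decoding each layer of $a$. A random $\lambda$ separates two distinct vectors with probability $1/2$, whence $\mathrm{dist}(a,E(v))\le8\theta$.

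By (\ref{near}), $h(E(v))$ is within $12\theta$ of a word of $\mathcal W_{g,h}$, and therefore equals it. Every constraint reads only the selected layers of some sketch. Hence $v$ is valid and has colour $g$. Also $\Pr(\sigma\{g\}\ne E(v)_j)\le11\theta$.

Let $\mathcal J$ be the set of blocks where the conclusion fails. Average the type II tests for $\mathcal J$ and $v$ over the linear form in the sketch. A symbol other than the two displayed ones has either a different header from both, or $\sigma\{g\}\ne E(v)_j$. It therefore has $\chi'=1$ with probability at least $1/2$. The mean of $\chi$ is at most $11\theta$. Consequently
\[ \Psi(x)\ge\frac{|\mathcal J|}K\Big(\frac1{20}-44\theta\Big)\ge\frac{|\mathcal J|}{200K}. \]
\qed
\end{proof}

\section{The block game}

In the \emph{block game} the row player chooses a family $x$. A pure strategy of the column player consists of a \emph{mode} $\mu\in\{1,-1,0\}$ (forward, backward, reset), a colour $g$, a pair $(a_j,\tau_j)\in\F^b\times\Sigma$ for each block, and a test $\psi$. Each player receives the expectation of a reward. In addition, the row player pays the column player $\psi(x)/\eta$, where $\eta>0$ is a small constant.

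The column player's reward in block $j$ is
\begin{equation}\label{col}
\one(\sigma=\tau_j)-s_\mu\one(\sigma\{g\}\ne a_j)-c_\mu,
\end{equation}
where $(s_\mu,c_\mu)=(2,0),(1,\theta),(0,3\theta)$ for $\mu=1,-1,0$ respectively. Thus he imitates the row player. He prefers forward for $\rho<\theta$, backward for $\theta<\rho<2\theta$, and reset for $\rho>2\theta$.

Write $\sigma\approx\tau$ if, for some $|d|\le13$, we have $(\sigma^0,\sigma^1)=(\tau^d,\tau^{d+1})$ and no $\tau^{d'}$ with $d<d'\le0$ is marked. Let $\kappa(i)=\max(81-i^2,0)$, where $i$ is first reduced modulo $64$ to the range $-32<i\le32$. The row player's reward is
\begin{equation}\label{row}
\begin{cases}
\one(\sigma=\word o_j)&\text{if }\mu=0,\\
\one(\sigma\approx\tau_j)\,\kappa(\mathrm{time}(\sigma)-g-3\mu)&\text{if }\mu=\pm1 .
\end{cases}
\end{equation}

\begin{theorem}\label{block}
If $\eta$ is a sufficiently small absolute constant, every $\eta$-equilibrium of the block game yields an end.
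\end{theorem}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(\eta)$ with an absolute constant. The column player's payoff is a sum of three terms, which he controls separately through $\psi$, through $\tau$, and through $(\mu,g,a)$. His regret in each is at most $\eta$. In particular, the pairs $(\mu,g)$ for which $s_\mu\rho_g+c_\mu$ exceeds $\min(2\rho,\rho+\theta,3\theta)$ by a positive absolute constant have negligible probability.

Let $r$ denote the row player's expected reward. She now pays at least $\Psi(x)/\eta-\eta$. By Theorem~\ref{complete}, she would pay at most $0$ on a genuine word. Hence
\begin{equation}\label{dev}
r(x)-\Psi(x)/\eta\ \ge\ r(\word v)-2\eta\quad\text{for every genuine }\word v .
\end{equation}
Since $0\le r\le81$, $\Psi(x)$ is negligible.

If $\rho>3\theta$, the modes $\pm1$ have negligible probability. Then (\ref{dev}) with $v=o$ shows that $\Pr(\sigma\neq\word o_j)$ is negligible. So is $\rho$, a contradiction. Therefore $\rho\le3\theta$, and Theorem~\ref{decode} gives a valid $v$, of colour $g_0$ say. Put $v_i=\Phi^iv$. We claim that some $v_i$ with $|i|\le12$ is an end. Suppose not.

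\smallskip\noindent\emph{The rewards near $v$.}
Let $\mathcal I$ be the set of $i\in\{-12,\dots,12\}$ such that no $v_{i'}$ with $i<i'\le0$ is marked. It is an interval containing $0,\dots,12$. As there is no end nearby, $\word{v_i}$ is genuine for all $i\in\mathcal I$.

Say that $\sigma$ is \emph{at position} $i\in\mathcal I$ if $\sigma^0,\sigma^1$ are the labels of $v_i,v_{i+1}$ in its block. A symbol has at most one position. Since labels include the flag, $\word o_j$ is at position $i$ exactly when $v_i=o$. By Theorem~\ref{decode},
\begin{equation}\label{heavy}
\Pr(\sigma\text{ is at position $-1$ or $0$})\ge0.8 .
\end{equation}

In all but a negligible fraction of the blocks, one of $\word{v_{-1}}_j,\word{v_0}_j$ has mass at least $0.45$, while any symbol other than these two has mass at most $0.1$. So $\tau_j$ is one of these two, except with negligible probability.

A colour $g\notin\{g_0-1,g_0,g_0+1\}$ has $\rho_g\ge0.8$, so it occurs together with $\mu=\pm1$ with negligible probability. Condition the distribution of $(\mu,g)$ on this not happening. Let $p$ be the probability of reset. For $\mu=\pm1$, define the \emph{target} $z=(g-g_0)+3\mu$, with $g-g_0\in\{-1,0,1\}$. It lies in $\{2,3,4\}$ in forward mode and in $\{-4,-3,-2\}$ in backward mode. Put
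\[ \pi(i)=\E\big[\one(\mu\ne0)\,\kappa(i-z)\big]. \]
Note that $\kappa(i-z)=0$ for $|i|\in\{13,14\}$. By (\ref{row}), the expected reward of any family therefore changes negligibly if the reward of $\sigma$ in block $j$ is replaced by
\[ \tilde r_j(\sigma)=p\,\one(\sigma=\word o_j)+\sum_{i\in\mathcal I}\pi(i)\,\one(\sigma\text{ is at position }i). \]
The maximum of $\tilde r_j$ is the same in all blocks, and a single genuine word attains it in all of them. Thus (\ref{dev}) implies the following.
\begin{quote}
$(*)$ The symbols whose value $\tilde r_j$ is below the maximum by at least a positive absolute constant have negligible probability.
\end{quote}
This stays true if we also condition away a mode of negligible probability.

\smallskip\noindent\emph{Case 1: $\rho\le3\theta/2$.}
Reset has negligible probability, so we take $p=0$. For $|i|\le4$, $\pi(i)$ is a constant minus $(i-\E z)^2$, and $\pi(0)\ge65$. Moreover $\pi(i)\le\pi(4)-1$ for $i>4$, and $\pi(i)\le\pi(-4)-1$ for $i<-4$. If $-4\le i$ and $i+2\le i'\le4$, then $\pi(i+1)\ge\min(\pi(i),\pi(i'))+1$.

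By $(*)$, all but a negligible mass is therefore at two adjacent positions $i,i+1$. Every symbol there has $\sigma\{g_0+i+1\}=E(v_{i+1})_j$. Hence $\rho$ is negligible, and so is the probability of backward mode. Conditioning that mode away gives $z\ge2$, so $\pi(-1)\le\pi(0)\le\pi(1)-3$. Now $(*)$ contradicts (\ref{heavy}).

\smallskip\noindent\emph{Case 2: $\rho>3\theta/2$.}
Forward mode has negligible probability, and we condition it away. Then $\pi$ is nonincreasing on $\{-2,\dots,12\}$, and
\[ \pi(i+1)\le\pi(i)-(1-p)\quad\text{for }i=-2,-1,0 . \]
Suppose $v_i=o$ for some $i\in\{-1,0\}$. Then $i=\min\mathcal I$. The symbol $\word o_j$ has value $p+\pi(i)$, while any symbol not at position $i$ has value at most $p+\pi(i)-1$. By $(*)$, $\rho$ is negligible, a contradiction.

Otherwise $-2\in\mathcal I$. The symbols at positions $-1$ and $0$ have value at most $\pi(-1)\le81(1-p)$. The maximum is at least $\max(p,\pi(-1)+1-p)$. The gap is at least $\max(1-82(1-p),1-p)\ge1/83$, and $(*)$ again contradicts (\ref{heavy}). \qed
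\end{proof}

\section{The complexity of approximating an equilibrium}

We now compress the block game. For a finite set $\Omega$, let $\mathrm{EQ}_q$ be the matrix with rows $(i,u)$ and columns $(i',u')$ in $[q]\times\Omega^q$, and with entries $\one(u_{i'}=u'_i)$. For $q=1$ it is an identity matrix. Its entries are the inner products of the indicator vectors of the $q$-element sets $\{(i,l,u_l):l\in[q]\}$ and $\{(l,i',u'_l):l\in[q]\}$. Hence $\gamma_2(\mathrm{EQ}_q)\le q$.

\begin{theorem}\label{reduction}
There is an absolute constant $\eps_0>0$ such that, from an End-of-Line instance of size $N$ and integers $q,k\ge1$, one can construct in time
\[ 2^{O(N/(qk)+q^2k\log N)} \]
each of the following games.
\begin{enumerate}
\item A constrained game, with an absolute constant bound and carried by $\mathrm{EQ}_q$.
\item A win-lose game with $\gamma_2(M)\le q+2$.
\end{enumerate}
In both games, every $(\eps_0/k)$-equilibrium yields a solution of the instance, in time polynomial in the above bound and the length of the profile.
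\end{theorem}

\begin{proof}
Take $K=q^2k$, and arrange the blocks in $k$ disjoint $q\times q$ grids. There are $qk$ horizontal and $qk$ vertical \emph{lines}. The row player picks a horizontal line $\Lambda$ and a symbol $\sigma_j$ for each $j\in\Lambda$. The column player picks $(\mu,g,\psi)$, a vertical line $\Lambda'$, and a pair $(a_j,\tau_j)$ for each $j\in\Lambda'$.

If the lines meet in a block $j$, the row player receives (\ref{row}) and the column player receives $\one(\sigma_j=\tau_j)+s_\mu\one(\sigma_j\{g\}=a_j)$. Whether or not they meet, the row player pays the column player
\[ \frac1k\Big(\frac1\eta\,\E_{j\in\Lambda}\psi(j,\sigma_j)-s_\mu-c_\mu\Big). \]
All payoffs are bounded by an absolute constant.

\smallskip\noindent\emph{Constraints.}
We require $\Lambda$ to be uniform, and $\Lambda'$ to be uniform conditionally on each $(\mu,g)$. As rows of $G$ and $G'$ take the forms
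\[ \frac12\sum_\Lambda\pm\Big(\Pr(\Lambda)-\frac1{qk}\Big),\qquad
\frac12\sum_{\mu,g,\Lambda'}\pm\Big(\Pr(\mu,g,\Lambda')-\frac{\Pr(\mu,g)}{qk}\Big), \]
over all $2^{O(qk)}$ choices of signs. Rescale the mass of each line to its required value, using an arbitrary strategy where the mass is zero. This moves $x$ by $2\|Gx\|_\infty$ in $\ell_1$, and likewise for $y$. So we have a constrained game.

A constrained profile determines the distributions of $\sigma_j$ and of $(\mu,g,a_j,\tau_j)$, by conditioning on the line through $j$, and it determines the distribution of $\psi$. These are exactly the systems of marginals that occur in the block game, and they determine its payoffs. The lines meet in a given block with probability $1/(kK)$. So both payoffs are $1/k$ times those of the block game, apart from a term in the row player's payoff that she does not control. By Theorem~\ref{block}, every $(\eta/k)$-equilibrium yields a solution.

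\smallskip\noindent\emph{The payoff sum.}
The sum is $0$ unless the lines meet in some block $j$. In that case it has the form $\sum_{l=1}^L\one(A_l=B_l)$, where $L=4+27\cdot81$, $A_l$ depends only on $(j,\sigma_j)$, and $B_l$ only on $(j,\mu,g,a_j,\tau_j)$. Indeed, three terms suffice for the column player, and one for reset. The $27$ values of $d$ in the definition of $\approx$ give disjoint events. For each $d$, the weight in (\ref{row}) is an integer between $0$ and $81$ that depends only on the column player's choices, because $\mathrm{time}(\sigma_j)=\mathrm{time}(\tau_j)+d$. An unused term is switched off by giving $B_l$ a value that $A_l$ never takes.

Append $(j,l)$ to the values $A_l,B_l$, and let $\Omega$ be the set of all resulting values. For a strategy on the $i$th horizontal line of a grid, let $U$ pick $l\in[L]$ uniformly and output $i$ together with the $q$ values of $A_l$ along the line. Define $V$ in the same way from $B_l$. Then $U^\top\mathrm{EQ}_qV=(R+C)/L^2$. Dividing all payoffs by $L^2$ gives the first game.

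All matrices have size $2^{O(qb+K\log N)}$, which is within the stated bound.

For the second game, apply Theorem~\ref{realize} with $e=1$, and then Theorem~\ref{lottery} with $r$ a large constant multiple of $k$. A $1$-bordering differs from a $0$-bordering by $J$ minus the indicator of a rectangle. So it increases the factorization norm by at most $2$. \qed
\end{proof}

Our main result follows by choosing $q$ and $k$.

\begin{theorem}\label{main}
Consider the problem of finding an $\eps$-equilibrium of a win-lose game with $\gamma_2(M)\le\gamma$, and hence with $\xi\le\gamma/2$.
\begin{enumerate}
\item Under Hypothesis B, there are constants $c,\eps_1>0$ such that, for every fixed $\gamma\ge3$ and $0<\eps\le\eps_1$, no algorithm solves the problem in time $O(n^{c\gamma/\eps})$.
\item Under Hypothesis A, for no $\delta\in(0,1)$ is the problem solvable in time
\[ 2^{\mathrm{poly}(\gamma/\eps)}\,n^{O((\gamma/\eps)^{1-\delta})}. \]
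This holds even if $\gamma=3$ is fixed and only $\eps$ varies, or if $\eps=\eps_0$ is fixed and only $\gamma$ varies.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, take $q=\lfloor\gamma\rfloor-2$ and $k=\lfloor\eps_0/\eps\rfloor$, so that $qk=\Omega(\gamma/\eps)$. For large $N$, the game is built in time $2^{O(N\eps/\gamma)}$. The supposed algorithm would then solve End-of-Line in time $2^{O((\eps/\gamma+c)N)}$, with an absolute constant in the exponent. This contradicts Hypothesis B if $c$ and $\eps_1$ are small.

For part 2, let one of $q,k$ be $1$ and the other $\lceil N^a\rceil$, with $0<a\le1/4$. Then $\log n=O(N^{1-a})$ and $\gamma/\eps=O(N^a)$. If $a$ is small in terms of the degree of the polynomial, End-of-Line is solved in time $2^{O(N^{1-a\delta})}$. \qed
\end{proof}

The matching upper bound uses the grid of \cite{TS}, analysed by Maurey's sampling argument as in \cite{Bar}.

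\begin{theorem}\label{upper}
An $\eps$-equilibrium of a game with $\gamma_2(M)\le\gamma$ can be found in time $n^{O(1+\gamma/\eps)}$.
\end{theorem}

\begin{proof}
By semidefinite programming, find $F,F'$ with columns of squared length at most $2\gamma$ and with $F^\top F'$ within $\eps/8$ of $M$ in every entry. Let $t=\lceil2\gamma/\eps\rceil$. For each pair $\tilde x,\tilde y$ of probability vectors whose entries are multiples of $1/t$, minimize
\[ \max(Ry)+\max(C^\top x)-(Fx)^\top F'y+\tfrac14\|F(x-\tilde x)+F'(y-\tilde y)\|_2^2 . \]
This function is convex, since its quadratic part is $\frac14\|Fx-F'y\|_2^2$, and it is at least $f(x,y)-\eps/8$. If $\tilde x,\tilde y$ are averages of $t$ independent samples from an exact equilibrium, its expected value at that equilibrium is at most $\eps/8+\gamma/t$. So one of the minimizers has $f\le3\eps/4$. \qed
\end{proof}

\section{Hereditary classes of induced graphs}

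A class $\mathcal M$ of $\{0,1\}$ matrices is \emph{hereditary} if it is closed under taking submatrices and permuting rows and columns. Let $\mathcal G(\mathcal M)$ consist of all games, not necessarily win-lose, with payoffs in $[-1,1]$ and payoff sum in $\mathcal M$. Let $I_s$ be the identity matrix of order $s$, and $H_s$ the matrix of order $s$ with entries $\one(i\le j)$.

The \emph{triangular rank} of $M$ is the largest $d$ for which there are rows $r_1,\dots,r_d$ and columns $c_1,\dots,c_d$ with $M_{r_ic_i}=1$ and $M_{r_ic_j}=0$ for $i<j$. It is invariant under transposition, and it is the semi-ladder index of $J-M$ in the sense of \cite{FPST}.

\begin{theorem}\label{eptas}
If the payoff sum is a $\{0,1\}$ matrix of triangular rank at most $d$, where $d\ge1$, then for $\eps\le1/2$ an $\eps$-equilibrium can be found in time $2^{(d/\eps)^{O(d^2)}}n^{O(d)}$.
\end{theorem}

\begin{proof}
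Let $1/\delta=\lceil(4d+2)/\eps\rceil$, and fix an exact equilibrium $(x^*,y^*)$. Let $Z_c$ be the set of rows where column $c$ of $M$ vanishes. Call a set of rows \emph{closed} if it is an intersection of sets $Z_c$, the set of all rows included. A chain of closed sets has at most $d$ strict inclusions. So each closed set is the closure of at most $d$ rows, and all closed sets can be listed in time $n^{O(d)}$.

For a distribution $z$ on the rows, call a closed set $F$ \emph{primitive} if $z(F\setminus F')\ge\delta$ for every closed $F'\subsetneq F$. By descending a chain, we find in each $Z_c$ a primitive $F$ with $z(Z_c\setminus F)\le d\delta$. If $d$ rows are sampled independently from $z$, a given primitive set is the closure of one of the $d+1$ prefixes with probability at least $\delta^d$. Hence there are at most $(d+1)\delta^{-d}$ primitive sets.

Run rounds $t=1,\dots,1/\delta$. Let $\mathcal F_t$ consist of the closures of unions of at most $d$ sets, each primitive for one of $z_1,\dots,z_{t-1}$. For each $F\in\mathcal F_t$, guess $x^*(F)$ rounded up to a multiple of $\delta$. Let $z_t$ minimize $\max(C^\top z)$ subject to each $z(F)$ being at most the guessed value. Let $\bar x$ be the average of the $z_t$. There are $2^{(d/\eps)^{O(d^2)}}$ sequences of guesses. For the correct one, $x^*$ is always feasible, so $\max(C^\top\bar x)\le\max(C^\top x^*)$.

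Fix a column $c$. Let $F_t$ be the closure of the union of all subsets of $Z_c$ that are primitive for one of $z_1,\dots,z_{t-1}$. By the bound on chains, $F_t\in\mathcal F_t$, and $F_{t+1}=F_t$ in all but $d$ rounds. Whenever $F_{t+1}=F_t$,
\[ z_t(Z_c)\le z_t(F_t)+d\delta\le x^*(Z_c)+(d+1)\delta . \]
Hence $\bar x(Z_c)\le x^*(Z_c)+(2d+1)\delta$. This says that $M^\top\bar x\ge M^\top x^*-\eps/2$ in every entry.

Obtain $\bar y$ symmetrically. Then $\bar x^\top M\bar y\ge x^{*\top}M\bar y-\eps/2\ge x^{*\top}My^*-\eps$, so $f(\bar x,\bar y)\le\eps$. The algorithm tries all pairs of candidates. \qed
\end{proof}

\begin{theorem}\label{class}
Assume Hypothesis B, and let $\mathcal M$ be hereditary.
\begin{enumerate}
\item $\mathcal G(\mathcal M)$ has an FPTAS if and only if the matrices of $\mathcal M$ have bounded rank, that is, their graphs have a bounded number of positive eigenvalues.
\item It has an EPTAS if and only if $\mathcal M$ omits some $I_s$ and some $H_s$. Otherwise it needs time $n^{\Omega(1/\eps)}$ for each fixed, sufficiently small $\eps$.
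\item It has a PTAS if and only if $\mathcal M$ omits some $\{0,1\}$ matrix.
\end{enumerate}
The three algorithms are unconditional.
\end{theorem}

\begin{proof}
\emph{Algorithms.} Suppose $\mathcal M$ omits $I_s$ and $H_s$. In the definition of triangular rank, colour each pair $i<j$ by $M_{r_jc_i}$. Ramsey's theorem bounds the triangular rank by $4^s$, as in \cite{FPST}, and Theorem~\ref{eptas} applies.

The algorithms for parts 1 and 3 are known \cite{KT,ALS}, and we recall the argument. Given $\tilde y$ with $\|M(y^*-\tilde y)\|_\infty\le\eps/2$ for an equilibrium $(x^*,y^*)$, minimize $\max(Ry)+\max(C^\top x)-x^\top M\tilde y$ subject to $\|M(y-\tilde y)\|_\infty\le\eps/2$. This linear program gives $f\le\eps$. With bounded rank there are boundedly many distinct columns, so $\mathrm{poly}(1/\eps)$ candidates for $\tilde y$ suffice. If some matrix is omitted, the VC dimension is bounded. By \cite{VC}, $\tilde y$ can then be taken uniform on a multiset whose size depends only on $\mathcal M$ and $\eps$.

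\smallskip\noindent\emph{Lower bounds.} Let the stochastic matrix $W$ send $i\in[s]$ to the uniform distribution on $\{i,2s+1-i\}$. Then $W^\top H_{2s}W=\frac12J+\frac14I_s$. So a game carried by $I_s$ is carried by $H_{2s}$ after its payoffs are divided by $4$ and shifted. Also, $0$-borderings of $I_s$ and $H_s$, and $1$-borderings of $J-I_s$, are permuted submatrices of larger matrices of the same kind.

If $\mathcal M$ contains all $I_s$ or all $H_s$, apply Theorem~\ref{realize} with $e=0$ to the first game of Theorem~\ref{reduction} with $q=1$. The resulting game is in $\mathcal G(\mathcal M)$, and the calculation in Theorem~\ref{main} proves part 2. Part 3 follows from Theorem~\ref{main} with $\eps=\eps_0$, since Hypothesis B implies Hypothesis A.

For part 1, we use the theorem of \cite{BB} that a $\{0,1\}$ matrix with sufficiently many distinct rows contains $I_s$, $J-I_s$ or $H_s$, up to permutations. So a class of unbounded rank contains all matrices of one of these three kinds. Take any $s\times s$ game $(R,C)$ with payoffs in $[0,1/2]$. Let $U$ be $I_s$ with a zero row appended. Let $V$ be $(R+C)/s$ with a row appended to make it stochastic. Then $I_{s+1}$ carries $(R/s,C/s)$. Using $(J-R-C)/s$ in $V$ instead, $J-I_{s+1}$ carries a shift of the same game. By Theorem~\ref{realize}, an FPTAS for $\mathcal G(\mathcal M)$ would give one for all games. This would put PPAD in polynomial time \cite{CDT}. \qed
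\end{proof}

\section{Discussion and future work}

Under Hypothesis B, the exponent proposed in \cite{TS} has the right order in both parameters, once $\xi$ is replaced by the factorization norm. Theorem~\ref{class} shows that the number of positive eigenvalues decides the existence of an FPTAS. The existence of an EPTAS is more delicate. The matrices $I_s$ and $J-I_s$ have the same singular values apart from the largest. Yet the games whose payoff sums are submatrices of $J-I_s$ have an EPTAS, while those whose payoff sums are submatrices of $I_s$ need time $n^{\Omega(1/\eps)}$. In particular, under the same hypothesis, the schemes of \cite{Bar} for sparse payoff sums and of \cite{ALS} for bounded VC dimension cannot be made efficient.

Two questions remain. First, can the bound for fixed parameters be derived from Hypothesis A, or from exponential hardness in the number of input bits of circuits of polynomial size? Second, the tests contribute the term $q^2k\log N$ in Theorem~\ref{reduction}. At constant $\eps$, this confines the reduction to $\gamma$ below roughly $\sqrt{\log n}$. Fewer tests might extend it to $\gamma$ of order $\log n$, where the spectral bound meets that of \cite{LMM}.

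\begin{thebibliography}{99}
\bibitem{ALS} N. Alon, T. Lee, A. Shraibman. The cover number of a matrix and its algorithmic applications. APPROX/RANDOM 2014, 34--47.
\bibitem{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. 199, 1994.
\bibitem{BPR} Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.
\bibitem{BB} J. Balogh, B. Bollob\'as. Unavoidable traces of set systems. Combinatorica 25, 2005.
\bibitem{Bar} S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem. arXiv:1406.2296; STOC 2015.
\bibitem{BFGS} E. Batziou, J. Fearnley, A. Ghosh, R. Savani. The complexity of sparse win-lose bimatrix games. arXiv:2602.18380, 2026.
\bibitem{Ben} C. H. Bennett. Logical reversibility of computation. IBM J. Res. Dev. 17, 1973.
\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. J. ACM 56, 2009.
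\bibitem{DP} C. Daskalakis, C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. STOC 2009.
\bibitem{FPST} G. Fabia\'nski, M. Pilipczuk, S. Siebertz, S. Toru\'nczyk. Progressive algorithms for domination and independence. arXiv:1811.06799; STACS 2019.
\bibitem{Gol} N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
\bibitem{GLRSW} V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. STOC 2024.
\bibitem{HPV} M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 1989.
\bibitem{KT} R. Kannan, T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. SODA 2007.
\bibitem{KLM} Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM 66, 2019.
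\bibitem{LMM} R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
\bibitem{OAI} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550; FOCS 2016.
\bibitem{TS} H. Tsaknakis, P. G. Spirakis. A graph spectral approach for computing approximate Nash equilibria. arXiv:0909.4686, 2009.
\bibitem{VC} V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 1971.
\end{thebibliography}

\end{document}
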